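# WHAT A TRUNCATED SINKHORN LAYER PARAMETERIZES: LIMIT RANGE, VOLUME, AND EDGE COVERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A fixed number $K$ of Sinkhorn cycles is commonly used as a parameterization of the Birkhoff polytope, because the iteration converges for every fixed input. An optimizer, however, is free to vary the input. We ask which set the layer actually parameterizes as $K\to\infty$, and we determine the limit exactly. For $n\ge3$ it is strictly larger than the Birkhoff polytope. It is a finite disjoint union of pieces parameterized by explicit polyhedra of block triangular matrices, on each of which the Sinkhorn cycle becomes linear. Exactly $n^2$ of the additional pieces have the dimension of the polytope itself. The volume of the range behaves differently: it is asymptotic to $c_nK^{-n(n-1)}$, with $c_2=7\zeta(3)/8$, and concentrates within $\mathcal O(1/K)$ of the permutation matrices. Finally, we classify the points that a large integrality penalty turns into local minimizers for every objective and every depth. They are the minimal edge covers of the complete bipartite graph, of which there are $(n!)^{2-o(1)}$.

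## 1 INTRODUCTION

Sinkhorn normalization turns unconstrained logits into soft assignments and is a standard tool for optimizing over permutations (Adams & Zemel, 2011; Mena et al., 2018). In practice it is stopped after $K$ row–column cycles, which defines a map $\mathcal S_K$. The SRPD method for quadratic assignment (Anonymous, 2026) analyzes this truncated map over all logits. Its authors show that the range of $\mathcal S_K$ contains the relative interior of the Birkhoff polytope $\mathcal B_n$. They also prove that a sufficiently large integrality penalty is globally exact on that range.

Their analysis leaves the range itself unidentified. **What else does it contain, and does the excess disappear as the depth grows?** Convergence theorems for a fixed input do not settle this question, since the logits may depend on $K$. We answer it by studying the iteration backward in time. A matrix survives at every depth exactly when it has an infinite sequence of Sinkhorn predecessors, and we classify all such sequences.

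We obtain three results.

- **The limit range.** The ranges converge in Hausdorff distance to a set that we parameterize bijectively by finitely many explicit polyhedra. It equals $\mathcal B_n$ only for $n=2$.
- **A sharp volume law.** The volume of the range is $(c_n+o(1))K^{-n(n-1)}$, where $c_n$ is determined by a quadratic differential equation. Almost all of this volume lies near the permutations.
- **The discrete objects being relaxed.** The points at which large integrality penalties hold every objective, at every depth, are exactly the minimal edge covers. Perfect matchings form a fraction $(n!)^{-1+o(1)}$ of them.

## 2 Related Work

### 2.1 Forward Convergence of Matrix Scaling

For positive inputs the iteration converges (Sinkhorn, 1964), at rates that depend on the input (Franklin & Lorenz, 1989; Altschuler et al., 2017). For nonscalable inputs it approaches a block diagonal two-cycle (Aas, 2012; Baradat & Ventre, 2022; Hayashi et al., 2022). These known limits are the fixed points in our description. Wang (2026) shows that, for a fixed cost at low temperature, the iterates move from one such saddle to another. We describe the accumulation points for arbitrary sequences of inputs, including the transitions between saddles. Our injectivity lemma is related to the theorem of Cohen & Nathanson (2019) that an iteration which terminates does so within two scalings.

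### 2.2 Unstable Sets of Moment Map Flows

The closest precedent for our method is Wilkin (2013; 2016). For gradient flows of the squared norm of a moment map, he relates the unstable set of a critical point to a linear negative slice, and classifies its members by filtrations with increasing slopes. His construction goes backward with the linearized flow and forward with the true flow, an idea also used by Hubbard (2005). We borrow this construction. The Sinkhorn cycle is a discrete, noninvertible map, so those theorems do not apply to it. We must also show that every infinite backward orbit arises from the construction. For this we use the relative-entropy monotonicity familiar from Csiszár (1975).

### 2.3 Truncated Sinkhorn Layers

Li et al. (2026) bound truncation errors locally and for bounded logits. Méndez et al. (2026) penalize marginal errors to stop a trained model from exploiting a small iteration budget. Anonymous (2026) bounds residuals and decoding errors by the integrality violation, uniformly over logits. We know of no earlier determination of the limiting range, of its volume asymptotics, or of the minimizers classified below.

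## 3 The Range of the Finite Sinkhorn Map

Throughout, $n\ge2$ is fixed, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms, and supports of matrices are viewed as bipartite graphs.

### 3.1 Ranges and Histories

Let $\mathcal N$ be the set of nonnegative $n\times n$ matrices with no zero row or column, and let $\mathcal C$ be its column-stochastic members. Write $T_r$ and $T_c$ for row and column normalization, and put $T=T_cT_r$. For $X\in\mathcal N$ we use the notation

$$r=X\mathbf 1,\qquad R=T_rX,\qquad c=R^\top\mathbf 1,\qquad (TX)_{ij}=\frac{X_{ij}}{r_ic_j}. \tag{1}$$

The map $T:\mathcal N\to\mathcal C$ is continuous and preserves supports. The finite Sinkhorn map is $\mathcal S_K(Z)=T^K(\exp Z)$, with the exponential taken entrywise. Define

$$\mathcal R_K=\mathcal S_K(\mathbb R^{n\times n}),\qquad \Omega_K=\overline{\mathcal R_K},\qquad \Omega_\infty=\bigcap_{K\ge1}\Omega_K .$$

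The sets $\Omega_K$ are compact and decreasing, so $\mathcal R_K\to\Omega_\infty$ in Hausdorff distance. We call $\Omega_\infty$ the *limit range*.

A *history* of $X$ is a sequence $X=X_0,X_1,X_2,\dots$ in $\mathcal C$ with $TX_{k+1}=X_k$. Appendix A.1 shows that $\Omega_\infty$ consists of the matrices that have a history, and that histories are unique.

### 3.2 Running the Iteration Backward

For invertible matrices, a backward step on $X$ is a forward step on the signed matrix $X^{-1}$. This gives an exact membership test at finite depth.

**Proposition 3.1** (Membership by inversion)**.** *Let $X$ be positive, column-stochastic, and invertible. Alternately divide the rows and the columns of $X^{-1}$ by their sums, starting with the rows. Then $X\in\mathcal R_K$ if and only if all divisors in the first $2K-1$ normalizations are positive.*

### 3.3 Slope Partitions

A *slope partition* $\pi$ consists of partitions $I_1,\dots,I_m$ of the rows and $J_1,\dots,J_m$ of the columns into nonempty sets, such that the slopes $\rho_s=|J_s|/|I_s|$ satisfy $\rho_1<\dots<\rho_m$. Put $p_i=\rho_s$ for $i\in I_s$ and $q_j=\rho_s$ for $j\in J_s$.

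Let $\mathcal U_\pi$ be the polyhedron of nonnegative matrices $U$ such that

- $U_{ij}=0$ whenever $p_i>q_j$;
- each diagonal block $I_s\times J_s$ has column sums $1$ and row sums $\rho_s$.

The entries with $p_i<q_j$ are arbitrary nonnegative numbers. Let $\mathcal F_\pi\subseteq\mathcal U_\pi$ be the set on which these entries vanish. A matrix in $\mathcal F_\pi$ has $r_i=p_i$ and $c_j=1/q_j$, so it is fixed by $T$. Freezing these values in (1) gives the linear map

$$(L_\pi U)_{ij}=\frac{q_j}{p_i}\,U_{ij},$$

which restricts to a bijection of $\mathcal U_\pi$. For $m=1$ we have $\mathcal U_\pi=\mathcal F_\pi=\mathcal B_n$.

## 4 Theoretical Analysis

Section 4.1 identifies the limit range, Section 4.2 measures the range at large depth, and Section 4.3 treats penalized optimization over it. All proofs are in Appendix A.

### 4.1 The Limit Range

**Theorem 4.1** (Structure of the limit range)**.** *For every slope partition $\pi$ and every $U\in\mathcal U_\pi$, the limit*

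$$\Phi_\pi(U)=\lim_{k\to\infty}T^k\big(L_\pi^{-k}U\big)$$

*exists and is a positive diagonal scaling of $U$. Each map $\Phi_\pi$ is continuous and injective, and*

$$\Omega_\infty=\bigsqcup_\pi\Phi_\pi(\mathcal U_\pi),\qquad T\circ\Phi_\pi=\Phi_\pi\circ L_\pi .$$

The piece with $m=1$ is $\mathcal B_n$. Every other piece consists of matrices that are not doubly stochastic, yet are approached arbitrarily well at every depth.

**Corollary 4.2** (Dimensions)**.** *The piece indexed by $\pi$ has topological dimension*

$$(n-1)^2+(m-1)-\sum_{s>t}|I_s||J_t|\;\le\;(n-1)^2 .$$

*For $n=2$, $\Omega_\infty=\mathcal B_2$. For $n\ge3$, exactly $n^2$ pieces other than $\mathcal B_n$ have dimension $(n-1)^2$. For every $n$, $\bigcap_K\mathcal R_K=\mathrm{ri}(\mathcal B_n)$.*

The last identity shows why the closure matters. Every individual infeasible output leaves the range at some finite depth, while infeasible outputs as a whole do not approach $\mathcal B_n$ when $n\ge3$.

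### 4.2 Volume of the Range

Let $\nu=n(n-1)$. We measure sets of column-stochastic matrices by Lebesgue measure in their $\nu$ off-diagonal entries. This measure is invariant under row and column permutations. For an off-diagonal array $x\in\mathbb R^\nu$, define

$$\sigma_i(x)=\sum_{j\ne i}(x_{ij}-x_{ji}),\qquad F(x)_{ij}=x_{ij}\big(\sigma_j(x)-\sigma_i(x)\big).$$

Let $\tau(x)\in(0,\infty]$ be the maximal existence time of the solution of $\dot x=-F(x)$ starting at $x$, and set $\mathcal W_n=\{x\in(0,\infty)^\nu:\tau(x)>1\}$.

**Theorem 4.3** (Volume law)**.** *We have $0<\mathrm{vol}(\mathcal W_n)<\infty$ and*

$$\lim_{K\to\infty}K^{n(n-1)}\,\mathrm{vol}(\mathcal R_K)=c_n:=n!\,\mathrm{vol}(\mathcal W_n).$$

*For every $\varepsilon>0$ there is an $M$ such that, for all large $K$, at least a fraction $1-\varepsilon$ of the volume of $\mathcal R_K$ lies within $\ell_1$ distance $M/K$ of the permutation matrices.*

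### 4.3 Penalization and Edge Covers

As in Anonymous (2026), let $H_h(X)=\sum_{i,j}h(X_{ij})$, where $h$ is either $x(1-x)$ or the binary entropy. In the quadratic case we write $Q$ for $H_h$.

Call $X\in\Omega_K$ a *trap at depth $K$* if, for every $C^1$ function $f$, it is a local minimizer of $f+\lambda H_h$ on $\Omega_K$ for all sufficiently large $\lambda$.

An inclusion-minimal edge cover of the complete bipartite graph $K_{n,n}$ is a spanning forest of stars with no isolated vertex. Its *cover matrix* is its $0/1$ biadjacency matrix with the columns normalized. The cover matrices of perfect matchings are the permutation matrices.

**Theorem 4.4** (Traps are edge covers)**.** *For either choice of $h$:*

1. *Every cover matrix is a trap at every depth, and the local minimum is strict. The neighborhood and the threshold on $\lambda$ can be chosen independently of $K$. For the entropy, every $\lambda>0$ suffices.*
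2. *A trap at depth $K$ that belongs to $\Omega_{K+1}$ is a cover matrix. In particular, so is every matrix that is a trap at two different depths.*
3. *The number of cover matrices is $(n!)^{2-o(1)}$ as $n\to\infty$.*

**Corollary 4.5** (Permanent infeasibility)**.** *Fix a QAP objective $f$, a cover matrix $X$, a coefficient $\lambda$ as in part 1, and $\varepsilon>0$. For every $K$, gradient flow on $Z\mapsto(f+\lambda H_h)(\mathcal S_K(Z))$ from a standard Gaussian initialization has positive probability of satisfying $\|\mathcal S_K(Z(t))-X\|_1<\varepsilon$ for all $t\ge0$.*

These statements are compatible with the global exactness proved by Anonymous (2026). They concern a fixed uniform penalty, and make no claim about the adaptive multipliers of SRPD.

## 5 Worked Examples

### 5.1 The Largest Additional Pieces

For $n=3$, the limit range consists of $\mathcal B_3$ and nine further four-dimensional pieces. Up to permutations of rows and columns, each is parameterized by

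$$U=\begin{pmatrix}1/2&a_1&a_2\\1/2&a_3&a_4\\0&1&1\end{pmatrix},\qquad a_1,\dots,a_4\ge0,$$

and $L_\pi$ multiplies each $a_i$ by $4$. On the matrices

$$X(x)=\begin{pmatrix}1/2&x/2&x/2\\1/2&x/2&x/2\\0&1-x&1-x\end{pmatrix},$$

the cycle acts by $x\mapsto4x/(1+6x)$. Hence, when all $a_i$ equal $a$, we have $\Phi_\pi(U)=X\big(2a/(1+4a)\big)$. This segment joins the cover matrix $X(0)$ to the doubly stochastic matrix $X(1/2)$. For general $n$, the analogous cover by two stars has row residual $\|X\mathbf 1-\mathbf 1\|_1=2(n-2)$.

### 5.2 The Size of the Logits

Logits growing linearly in $K$ suffice to approach all of $\Omega_\infty$. Indeed, $T$ is smooth near this compact set, so it is $\Lambda$-Lipschitz in $\ell_1$ on a neighborhood, for some $\Lambda=\Lambda(n)\ge2$. If $(X_k)$ is the history of $X$ and $\varepsilon$ is small, then

$$Z=\log\big(X_K+\varepsilon n^{-2}\Lambda^{-K}\mathbf 1\mathbf 1^\top\big)$$

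satisfies $\|\mathcal S_K(Z)-X\|_1\le\varepsilon$ and $\|Z\|_\infty=\mathcal O(K+\log(1/\varepsilon))$.

### 5.3 The Volume Constant for $n=2$

Write $(x_{12},x_{21})=(ae^{w},ae^{-w})$, with area element $2a\,da\,dw$. The equation $\dot x=-F(x)$ becomes $\dot a=0$ and $\dot w=4a\sinh w$, so $\tanh(w/2)$ grows by the factor $e^{4at}$. Thus $\tau>1$ exactly when $|w|<2\operatorname{artanh}(e^{-4a})$, and

$$c_2=2\int_0^\infty8a\operatorname{artanh}(e^{-4a})\,da=\sum_{k\text{ odd}}\frac1{k^3}=\frac78\,\zeta(3).$$

## 6 Conclusion

For $n\ge3$, increasing the depth does not reduce the range of a Sinkhorn layer to the Birkhoff polytope. The range converges to a larger set indexed by slope partitions, its volume concentrates at the permutations, and integrality penalties on it have local minima at all minimal edge covers. We have not determined the rate of the Hausdorff convergence or a closed form for $c_n$ when $n\ge3$. How often practical solvers reach the nonmatching covers also remains open.

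## AI USE STATEMENT

This paper was written by an AI system. The proofs have not been machine-checked, and no numerical experiments were run.

## A PROOFS FOR THE THEORETICAL RESULTS

Appendix A.1 treats backward iteration. Appendices A.2 and A.3 identify the limit range, Appendices A.4 and A.5 prove the volume law, and Appendix A.6 classifies the traps.

### A.1 Backward Iteration

**Lemma A.1** (Histories)**.**

1. *Every $Y\in\Omega_1$ satisfies $Yc=\mathbf 1$ for some $c\ge0$ with $\sum_jc_j=n$. Moreover, $T^K\mathcal N\subseteq\Omega_K\subseteq\mathcal C$ and $\Omega_{K+1}=T\Omega_K$.*
2. *$T$ is injective on $T\mathcal N$.*
3. *A matrix lies in $\Omega_\infty$ if and only if it has a history. The history is unique and lies in $\Omega_\infty$.*

*Proof.* (1) By (1), $(TX)c=R\mathbf 1=\mathbf 1$ and $\sum_jc_j=n$. This property passes to limits by compactness. It excludes zero rows, so $\Omega_K\subseteq\Omega_1\subseteq\mathcal C$. The remaining claims follow from the continuity of $T$, the density of positive matrices in $\mathcal N$, and the compactness of $\Omega_K$.

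(2) Suppose $X,X'\in\mathcal C$ and $TX=TX'=Y$. Then $Yc=Yc'=\mathbf 1$. Since $X=\mathrm{diag}(r)\,Y\,\mathrm{diag}(c)$ is column-stochastic, $(Y^\top r)_j=1/c_j$, and likewise for $X'$. Hence

$$\sum_j(c_j-c_j')\Big(\frac1{c_j}-\frac1{c_j'}\Big)=(r-r')^\top Y(c-c')=0 .$$

Every summand is nonpositive, so $c=c'$ and $T_rX=T_rX'$. Thus $T_c$ is injective on $T_r\mathcal C$. By transposition, $T_r$ is injective on $T\mathcal N$. Together these prove the claim.

(3) If $X\in\Omega_\infty$, the sets $\{Y\in\Omega_K:TY=X\}$ are nonempty, compact, and decreasing. Hence $X$ has a preimage in $\Omega_\infty$, and we may repeat the argument. Conversely, every term of a history lies in $T^K\mathcal N$ for all $K$, hence in $\Omega_\infty$. Uniqueness follows from part 2. □

*Proof of Proposition 3.1.* Membership in $\mathcal R_K$ means that $X$ has $2K-1$ successive positive predecessors, alternately row-stochastic and column-stochastic. A positive row-stochastic $R$ with $T_cR=X$ has the form $X\,\mathrm{diag}(c)$ with $c>0$ and $Xc=\mathbf 1$. It therefore exists exactly when $c=X^{-1}\mathbf 1$ is positive. In that case it is unique, and $R^{-1}=\mathrm{diag}(c)^{-1}X^{-1}$ is the row normalization of $X^{-1}$. The transposed argument applies to the next predecessor, and induction completes the proof. □

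### A.2 Construction of the Pieces

For $A,A'\in\mathcal N$, let $d(A,A')$ be the infimum of $\max(\|u\|_\infty,\|v\|_\infty)$ over all $u,v$ with $A'_{ij}=e^{u_i+v_j}A_{ij}$, and let it be $\infty$ if there are none. This is an extended metric. If $\sum_kd(A_k,A_{k+1})<\infty$, then summing the scaling vectors shows that $A_k$ converges, both in $d$ and entrywise, to a positive diagonal scaling of $A_0$.

The next lemma is a form of the standard nonexpansiveness of Sinkhorn scaling (cf. Franklin & Lorenz, 1989).

**Lemma A.2.** $d(TA,TA')\le d(A,A')$.

*Proof.* If $A'_{ij}=e^{u_i+v_j}A_{ij}$, then $(TA')_{ij}=e^{u_i'+v_j'}(TA)_{ij}$, where

$$e^{-u_i'}=\sum_j(T_rA)_{ij}e^{v_j},\qquad e^{-v_j'}=\sum_i(TA)_{ij}e^{u_i'}. \tag{2}$$

Both sums are averages, so $\|v'\|_\infty\le\|u'\|_\infty\le\|v\|_\infty$. □

*Proof of Theorem 4.1, first half.* Fix $\pi$ and $U\in\mathcal U_\pi$, and drop the subscript $\pi$ from $L$ and $\Phi$. Let $B\in\mathcal F_\pi$ be the block diagonal part of $U$, and set $U_k=L^{-k}U$. Since the slopes increase strictly, $U_k=B+\mathcal O(\theta^k)$ for some $\theta\in(0,1)$ depending only on $\pi$. The vectors $r,c$ of $U_{k+1}$ therefore satisfy $r_i/p_i=1+\mathcal O(\theta^k)$ and $q_jc_j=1+\mathcal O(\theta^k)$. Comparing (1) with the definition of $L$ gives

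$$d(TU_{k+1},U_k)\le C\theta^k, \tag{3}$$

with $C$ uniform over bounded sets of $U$.

By Lemma A.2, $d(T^{k+1}U_{k+1},T^kU_k)\le C\theta^k$. Hence $\Phi(U)$ exists and is a positive diagonal scaling of $U$. The convergence is locally uniform, so $\Phi$ is continuous. Since $T^kU_k\in\Omega_k$, the limit lies in $\Omega_\infty$. Continuity of $T$ gives $T\Phi(U)=\Phi(LU)$.

The unique history of $\Phi(U)$ is therefore $X_k=\Phi(U_k)$. Summing (3) from $k$ onward, again with Lemma A.2, yields

$$d(L^kX_k,U)=d(X_k,U_k)\le\frac{C\theta^k}{1-\theta}.$$

Thus $X_k\to B$ and $L^kX_k\to U$. The row sums and support of $B$ determine $\pi$, and the second limit then determines $U$. Consequently the maps $\Phi_\pi$ are injective and have disjoint images. □

### A.3 Every History Arises from the Construction

**Lemma A.3** (Lyapunov function)**.** *For $X\in\mathcal C$ let $V(X)=\sum_ir_i\log r_i$. Then $V(TX)\le V(X)$, and equality implies $X\in\mathcal F_\pi$ for some $\pi$.*

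*Proof.* The row sums of $TX$ are $\sum_jR_{ij}/c_j$, and $c_j=\sum_iX_{ij}/r_i$. Jensen's inequality, first for $t\log t$ and then for $-\log t$, gives

$$V(TX)\le\sum_{i,j}\frac{R_{ij}}{c_j}\log\frac1{c_j}=-\sum_j\log c_j\le\sum_{i,j}X_{ij}\log r_i=V(X).$$

Equality forces $r$ to be constant on the support of each column. Let $\rho_1<\dots<\rho_m$ be the values of $r$, let $I_s$ be their level sets, and let $J_s$ be the columns supported in $I_s$. Counting the mass of block $s$ gives $|J_s|=\rho_s|I_s|$, as required. □

*Proof of Theorem 4.1, second half.* Let $X\in\Omega_\infty$ have history $(X_k)$. We show that $X=\Phi_\pi(U)$ for some $\pi$ and $U$. Below, $r,R,c$ are the quantities (1) for $X_{k+1}$.

**The partition.** The sequence $V(X_k)$ is nondecreasing and bounded. Hence every accumulation point $B$ of $(X_k)$ satisfies $V(TB)=V(B)$, and lies in some $\mathcal F_\pi$. All accumulation points are thus fixed by $T$, so compactness gives $X_k-X_{k+1}\to0$. The sets $\mathcal F_\pi$ are finitely many, compact, and disjoint. All accumulation points therefore lie in a single $\mathcal F_\pi$, and $r_i\to p_i$, $c_j\to1/q_j$.

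**The off-diagonal blocks.** On the common support of the matrices $X_k$,

$$\frac{(X_{k+1})_{ij}}{(X_k)_{ij}}=r_ic_j\longrightarrow\frac{p_i}{q_j}.$$

Since entries are at most $1$, the support contains no position with $p_i>q_j$. The entries with $p_i<q_j$ are $\mathcal O(\vartheta^k)$ for some $\vartheta\in(0,1)$.

**The diagonal blocks.** Fix an accumulation point $B$. Its support is contained in that of $X$, so

$$D_k=\sum_{B_{ij}>0}B_{ij}\log\frac{B_{ij}}{(X_k)_{ij}}$$

is finite. It tends to zero along a subsequence. We have $\sum_ip_i\log p_i=\sum_j\log q_j$ and $\sum_ip_i=\sum_ir_i=n$. Using these identities and $\log t\le t-1$, we obtain

$$\begin{aligned}D_k-D_{k+1}&=\sum_ip_i\log r_i+\sum_j\log c_j=\sum_ip_i\log\frac{r_i}{p_i}+\sum_j\log(q_jc_j)\\&\le\sum_j(q_jc_j-1)=\sum_{i,j}R_{ij}(q_j-p_i)\le C\vartheta^k .\end{aligned}$$

The last inequality holds because the diagonal blocks contribute nothing. Summing from $k$ up to the terms of the subsequence gives $D_k\le C\vartheta^k/(1-\vartheta)$. By Pinsker's inequality, $\|X_k-B\|_1^2\le2nD_k$. Hence $X_k\to B$ exponentially fast.

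**The parameter.** We have

$$(L^{k+1}X_{k+1})_{ij}=\frac{r_i}{p_i}\,(q_jc_j)\,(L^kX_k)_{ij},$$

and both factors tend to $1$ exponentially fast. Thus $L^kX_k$ converges in $d$ to a positive diagonal scaling $U$ of $X$. Its diagonal blocks are those of $B$, and it vanishes where $p_i>q_j$, so $U\in\mathcal U_\pi$. Finally, by Lemma A.2,

$$d(X,T^kL^{-k}U)\le d(X_k,L^{-k}U)=d(L^kX_k,U)\longrightarrow0 .$$

Therefore $X=\Phi_\pi(U)$. □

*Proof of Corollary 4.2.* Diagonal block $s$ ranges over a transportation polytope of dimension $(|I_s|-1)(|J_s|-1)$. Adding the free entries gives the stated formula for $\dim\mathcal U_\pi$. The map $\Phi_\pi$ is an embedding on each compact subset, so the countable closed sum theorem gives the same dimension for its image.

Now $\sum_{s>t}|I_s||J_t|\ge m(m-1)/2\ge m-1$. Equality holds throughout only if $m=1$, or if $m=2$ and $|I_2|=|J_1|=1$. In the latter case the slopes are $1/(n-1)$ and $n-1$. This gives $n^2$ slope partitions when $n\ge3$. When $n=2$ there is no slope partition with $m\ge2$.

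Every matrix in a piece with $m\ge2$ has a zero entry, so $\bigcap_K\mathcal R_K\subseteq\mathrm{ri}(\mathcal B_n)$. The reverse inclusion holds because $T$ fixes $\mathcal B_n$ pointwise. □

### A.4 Volume Contraction and Local Decay

In this subsection and the next, $C$ denotes constants depending only on $n$.

Every positive column-stochastic $Y$ can be written uniquely as $Y_{ij}=e^{u_i+W_{ij}+v_j}$, where $u_n=0$, the last row and column of $W$ vanish, and $v$ is determined by the column sums. We use $(u,W)$ as coordinates. Since $\log(Y_{ij}/Y_{nj})=u_i+W_{ij}$, the Jacobian of the softmax gives $d\,\mathrm{vol}=\prod_{i,j}Y_{ij}\,du\,dW$.

**Lemma A.4** (Fractional iterates contract volume)**.** *For a measurable set $E$ of positive column-stochastic matrices,*

$$\mathrm{vol}(T^kE)\le\int_E\exp\Big(-\frac12\sum_{l=0}^{k-1}Q(T^lY)\Big)\prod_{i,j}(T^kY)_{ij}\,du\,dW. \tag{4}$$

*If $E\subseteq\mathcal R_1$ and the sum in (4) is at least $a$ on $E$, then $\mathrm{vol}(T^kE)\le Ce^{-a/2}$.*

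*Proof.* The cycle fixes $W$. It acts on $u\in\mathbb R^n/\mathbb R\mathbf 1$ through

$$v_j=-\log\sum_ie^{u_i+W_{ij}},\qquad u_i'=-\log\sum_je^{W_{ij}+v_j}.$$

The derivative is $(T_rY)Y^\top$. This matrix fixes $\mathbf 1$, so its determinant on the quotient is $\det(T_rY)\det Y$. Hadamard's inequality gives $|\det T_rY|\le1$ and

$$|\det Y|\le\prod_j\Big(\sum_iY_{ij}^2\Big)^{1/2}\le e^{-Q(Y)/2}.$$

The change-of-variables inequality now proves (4).

The formula for $u'$ shows that $|u_i|\le\|W\|_\infty$ on $\mathcal R_1$. Also $e^{W_{ij}}=Y_{ij}Y_{nn}/(Y_{in}Y_{nj})$, so every column-stochastic matrix with coordinate $W$ has entry product at most $e^{-\|W\|_\infty}$. The second claim follows because $\int(2\|W\|_\infty)^{n-1}e^{-\|W\|_\infty}dW<\infty$. □

For a positive column-stochastic $Y$, let $y$ be its off-diagonal part, let $|y|=\|y\|_1$, and put $\ell(Y)=-\sum_i\log Y_{ii}$. Its row sums are $r=\mathbf 1+\sigma(y)$. If $\ell(Y)\le1/10$, then

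$$|y|\le\ell(Y)\le2|y|,\qquad Q(Y)\ge|y|,\qquad Y_{ii}\ge\tfrac12,\qquad r_i\le2. \tag{5}$$

**Lemma A.5** (Decay near the identity)**.** *Let $Y_k=T^kY_0$ be positive and column-stochastic, and suppose $\ell(Y_l)\le1/10$. For $l<k\le K$, we have $\ell(Y_k)\le1/10$ and*

$$\tfrac12|y_K|\le|y_k|\le4|y_K|+\frac{4n^3}{k-l}.$$

*Proof.* We have $\sum_ir_i=\sum_jc_j=n$, and $t-\log(1+t)\ge t^2/4$ on $(-1,1]$. Hence, whenever $\ell(Y)\le1/10$,

$$\ell(Y)-\ell(TY)=-\sum_i\log r_i-\sum_j\log c_j\ge\tfrac14\|\sigma(y)\|_2^2. \tag{6}$$

Thus $\ell(Y_k)$ is nonincreasing for $k\ge l$, and (5) gives the lower bound.

For $l\le k\le K$, view $y_k$ as a flow on the complete directed graph. Decompose it into a nonnegative circulation $z$ and path flows of total value $\frac12\|\sigma(y_k)\|_1$. Then $|y_k|\le|z|+\frac n2\|\sigma(y_k)\|_1$.

Write $(Y_K)_{ij}=\alpha_i\beta_j(Y_k)_{ij}$ with $\alpha,\beta>0$. The diagonal entries show that $\alpha_j\beta_j\ge1/2$. Since $z$ is a circulation,

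$$|y_K|\ge\frac12\sum_{i\ne j}z_{ij}\frac{\alpha_i}{\alpha_j}\ge\frac12\sum_{i\ne j}z_{ij}(1+\log\alpha_i-\log\alpha_j)=\frac{|z|}2 .$$

Consequently $g_k:=\ell(Y_k)-4|y_K|\le n^{3/2}\|\sigma(y_k)\|_2$. By (6), $g_k-g_{k+1}\ge g_k^2/(4n^3)$ whenever $g_k>0$. As long as the sequence stays positive, $1/g_k$ therefore increases by at least $1/(4n^3)$ per step. This gives $g_k\le4n^3/(k-l)$, and (5) gives the upper bound. □

### A.5 The Volume Law

*Proof of Theorem 4.3.* It suffices to treat $\mathcal R_{K+1}$ in place of $\mathcal R_K$. By Lemma A.1, each $X\in\mathcal R_{K+1}$ is the endpoint $Y_K$ of a unique orbit $Y_k=T^kY_0$ with $Y_0\in\mathcal R_1$.

**Irregular orbits.** A matrix in $\Omega_1$ with $Q=0$ is a column-stochastic $0/1$ matrix without zero rows, hence a permutation matrix. By compactness there is an $\eta>0$ such that every $Y\in\Omega_1$ with $Q(Y)\le\eta$ satisfies $\ell(Y)\le1/10$ after a column permutation, which is necessarily unique. Note that $T$ commutes with column permutations.

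For $\delta\in(0,1/4]$, call $X$ *$\delta$-regular* if $Q(Y_l)\le\eta$ for some $l\le\delta K$. By Lemma A.4,

$$\mathrm{vol}\{X\in\mathcal R_{K+1}:X\text{ is not }\delta\text{-regular}\}\le Ce^{-\eta\delta K/2}. \tag{7}$$

**Tails.** Let $K\ge8$ and $k_0=\lfloor K/2\rfloor$. For an integer $t\ge0$, consider the $\frac14$-regular points whose permutation is the identity and for which $t\le K|y_K|<t+1$. Lemma A.5 and (5) give three facts:

- $|y_{k_0}|\le C(t+1)/K$, so $Y_{k_0}$ ranges over a set of volume at most $C(t+1)^\nu K^{-\nu}$;
- $\sum_{k=k_0}^{K-1}Q(Y_k)\ge t/4$;
- $\prod_{i,j}(Y_K)_{ij}\big/\prod_{i,j}(Y_{k_0})_{ij}=e^{n(\ell(Y_{k_0})-\ell(Y_K))}\le e^{n/10}$.

Applying (4) from time $k_0$ to time $K$, we find that these points have volume at most

$$C(t+1)^\nu e^{-t/8}K^{-\nu}. \tag{8}$$

This bound is summable in $t$. Together, (7) and (8) show that $\mathrm{vol}(\mathcal R_{K+1})=\mathcal O(K^{-\nu})$ and that

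$$\lim_{M\to\infty}\limsup_{K\to\infty}K^\nu\,\mathrm{vol}\{X\in\mathcal R_{K+1}:\|X-P\|_1>2M/K\text{ for all permutations }P\}=0. \tag{9}$$

**The scaling limit.** Fix $M$, and note that $\|Y-I\|_1=2|y|$. Let $E_K$ be the set of $x\in(0,\infty)^\nu$ with $|x|\le M$ such that the column-stochastic matrix with off-diagonal part $x/K$ lies in $\mathcal R_{K+1}$. We claim that

$$\mathrm{vol}(E_K)\longrightarrow\mathrm{vol}\big(\mathcal W_n\cap\{|x|\le M\}\big). \tag{10}$$

Near the identity, $r=\mathbf 1+\sigma(y)$ and $c=\mathbf 1-\sigma(y)+\mathcal O(|y|^2)$. In off-diagonal coordinates, $T$ is thus the analytic map $y\mapsto y+F(y)+\mathcal O(|y|^3)$. It has a local inverse near $0$. This inverse preserves positivity, because $T$ multiplies each coordinate by a positive factor. In the variable $x=Ky$, the inverse is

$$x\longmapsto x-F(x)/K+\mathcal O(K^{-2}),$$

uniformly on bounded sets. This is a perturbed Euler scheme for $\dot x=-F(x)$. By the discrete Grönwall inequality, for every $s<\tau(x)$ its first $\lfloor sK\rfloor$ iterates exist for large $K$ and converge uniformly to the solution on $[0,s]$.

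Now let $x$ be positive with $|x|\le M$. If $\tau(x)>1$, then $K+1$ positive backward iterates exist for large $K$, so $x\in E_K$ eventually. Fatou's lemma gives the lower bound in (10).

Suppose instead that $\tau(x)<1-2\delta$, and that $x$ represents a $\delta$-regular point of $\mathcal R_{K+1}$ for infinitely many $K$. For large $K$ its permutation is the identity. Lemma A.5 gives

$$K|y_k|\le4M+4n^3/\delta\qquad(2\delta K\le k\le K).$$

These points lie in the neighborhood on which $T$ is invertible, so they are the iterates of the scheme. The solution is then bounded on $[0,\tau(x))$, which contradicts the finiteness of $\tau(x)$. The reverse Fatou lemma and (7) now yield

$$\limsup_K\mathrm{vol}(E_K)\le\mathrm{vol}\{x>0:|x|\le M,\ \tau(x)\ge1-2\delta\}.$$

Let $\delta\downarrow0$. Since $F$ is homogeneous of degree two, $\tau(sx)=\tau(x)/s$ for $s>0$. The set $\{\tau=1\}$ therefore meets each ray at most once and has measure zero. This proves (10).

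Finally, sum (10) over the $n!$ permutations and let $M\to\infty$, using (9). This gives the stated limit. The limit is finite because $\mathrm{vol}(\mathcal R_{K+1})=\mathcal O(K^{-\nu})$. It is positive because $\mathcal W_n$ contains every sufficiently small positive $x$. The concentration statement then follows from (9). □

### A.6 Classification of Traps

*Proof of Theorem 4.4.* **Part 1.** Let $X$ be a cover matrix. It is fixed by $T$, so it lies in every $\Omega_K$. It suffices to show that it is a strict local minimizer on $\Omega_1$.

Take $Y\in\Omega_1$ near $X$, with $c$ as in Lemma A.1. Let $\epsilon_j$ be the mass of column $j$ of $Y$ outside the support of $X$, and suppose $\epsilon=\sum_j\epsilon_j\le1/(2n)$. Let $k_j$ be the degree of column $j$ in the cover.

If $k_j=1$, column $j$ contributes $2\epsilon_j$ to $\|Y-X\|_1$. If $k_j\ge2$, every neighboring row $i$ is a leaf, so

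$$c_jY_{ij}=1-\sum_{l\ne j}c_lY_{il}\in[1-n\epsilon,\,1].$$

In particular $c_j\ge1/2$. These $k_j$ entries thus differ from one another by at most $2n\epsilon$, and their mean is $(1-\epsilon_j)/k_j$. There are at most $n$ leaf rows, so

$$\epsilon\le\|Y-X\|_1\le2\epsilon+2n^2\epsilon\le4n^2\epsilon. \tag{11}$$

On column-stochastic matrices $Q=n-\|\cdot\|_F^2$. Hence

$$Q(Y)-Q(X)=2\sum_j\frac{\epsilon_j}{k_j}-\|Y-X\|_F^2\ge\frac{2\epsilon}n-16n^4\epsilon^2\ge\frac\epsilon n$$

for small $\epsilon$.

For the entropy, the entries outside the support contribute at least $\epsilon\log(1/\epsilon)$ to $H_h(Y)-H_h(X)$. The entries with $X_{ij}=1$ contribute a nonnegative amount. The remaining entries stay in a region where $h$ is Lipschitz. Thus $H_h(Y)-H_h(X)\ge\epsilon\log(1/\epsilon)-C\epsilon$.

By (11), $|f(Y)-f(X)|\le C_f\,\epsilon$, and $\epsilon>0$ unless $Y=X$. Both assertions about $\lambda$ follow.

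**Part 2.** Write $X=T^KY$ with $Y\in\Omega_1\subseteq\mathcal N$. If every component of the support is a star, then $TY$ is already the corresponding cover matrix, and so is $X$. Otherwise, we construct a smooth curve $Y(s)$, $s\in\mathbb R$, with $Y(0)=Y$ and constant support, such that $X(s)=T^KY(s)\in\Omega_K$ has $X'(0)\ne0$.

Such a curve shows that $X$ is not a trap. Entries of $X$ equal to $0$ or $1$ stay constant along it, so $H_h(X(s))$ is differentiable. Take $f=\langle X'(0),\cdot\rangle$. The derivative of $(f+\lambda H_h)(X(s))$ at $s=0$ then vanishes for at most one $\lambda$.

If the support contains a cycle, multiply one entry of $Y$ on that cycle by $e^s$. The alternating product of entries around the cycle is invariant under diagonal scaling, and it has nonzero derivative in $s$. Hence $X'(0)\ne0$.

Otherwise, some component is a tree that is not a star. Since $T$ acts on components separately, we restrict to the corresponding block $A$ of $Y$. The tree contains a path with three edges, which gives a $2\times2$ submatrix with exactly three nonzero entries. Thus $\operatorname{rank}A\ge2$.

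Replace $A$ by $A\,\mathrm{diag}(e^{sv})$. Differentiating (2) through the $K$ cycles gives

$$X'(0)_{ij}=X_{ij}\Big(u_i-\sum_lX_{lj}u_l\Big),\qquad u=-D_0AD_1A^\top D_2A\cdots AD_{2K-1}\,v,$$

where the $D_k$ are positive diagonal matrices. For any such $D$, the map $AD$ is injective on the range of $A^\top$, and $A^\top D$ is injective on the range of $A$. The displayed product therefore has the same rank as $A$. We may thus choose $v$ so that $u$ is not constant. By connectedness, $u$ is nonconstant on the support of some column, and $X'(0)\ne0$.

**Part 3.** If every vertex selects one incident edge of a minimal cover, the selected edges form the whole cover. Hence there are at most $n^{2n}$ minimal covers.

For the lower bound, let $k=\lceil n/\log n\rceil$ and fix $k$ rows and $k$ columns as centers. Attach the other rows surjectively to the center columns, and the other columns surjectively to the center rows. For large $n$ this gives at least $k^{2(n-2k)}=n^{(2-o(1))n}$ distinct minimal covers. Since $n!=n^{(1-o(1))n}$, the count follows. □

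*Proof of Corollary 4.5.* Put $G=f+\lambda H_h$. Shrink $\varepsilon$ so that $X$ is the unique minimizer of $G$ on the closed $\varepsilon$-ball in $\Omega_1$. By compactness, there is a $\gamma>0$ such that $G\ge G(X)+\gamma$ at all points of $\Omega_1$ at distance exactly $\varepsilon$ from $X$. The set

$$\{Z:\|\mathcal S_K(Z)-X\|_1<\varepsilon,\ \ G(\mathcal S_K(Z))<G(X)+\gamma\}$$

is open, and it is nonempty because $X\in\Omega_K$. It therefore has positive Gaussian measure. The function $G\circ\mathcal S_K$ is smooth and bounded, so its gradient flow exists for all time and never increases its value. A trajectory starting in this set cannot reach distance $\varepsilon$ from $X$. □
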